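# THE ORDER OF CONVERGENCE ATTAINABLE BY IMPLICIT DETERMINANT METHODS FOR THE H∞-NORM

Claude

*Autonomous unpublished manuscript*

**Abstract.** The implicit determinant method of [M. A. Freitag, A. Spence, and P. Van Dooren, *SIAM J. Matrix Anal. Appl.*, 35 (2014), pp. 619–635] converges locally and quadratically to the $H_\infty$-norm, using one factorization of a bordered matrix and five solves per step. We show that the best local order obtainable from $k\ge2$ solves per factorization lies between $\sqrt2\,k$ and $\sqrt2\,k+1$. Here methods are deterministic, use exact arithmetic, and see the system only through solves and matrix–vector products. The peak is assumed nondegenerate, and the order is uniform in the numbers of states, inputs, and outputs. The limit $\sqrt2\,k+1$ holds for arbitrary shifts, borders, and right-hand sides, and is forced by well-conditioned systems with as many inputs and outputs as states. The order $\sqrt2\,k$ is attained by a new method that alternates between two kinds of step. For five solves the best order is thus between 7.07 and 8.08.

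**Key words.** $H_\infty$-norm, implicit determinant method, order of convergence, lower bound

**AMS subject classifications.** 65F15, 65Y20, 93C80

## 1. Introduction.

Many algorithms for the $H_\infty$-norm spend most of their time factorizing a matrix and solving linear systems with it. In this paper we determine how much accuracy this work can deliver.

Consider the system

$$\dot x=Ax+Bu,\qquad y=Cx+Du, \tag{1.1}$$

with $n$ states, $p$ inputs, $m$ outputs, complex coefficients, and $A$ stable. Its transfer matrix $G(s)=C(sI-A)^{-1}B+D$ has the $H_\infty$-norm

$$\gamma^*=\|G\|_\infty=\sup_{\omega\in\mathbb R}\sigma_{\max}(G(i\omega)). \tag{1.2}$$

Freitag, Spence, and Van Dooren [8], building on [7], compute $\gamma^*$ and the peak frequency $\omega^*$ by locating a two-dimensional Jordan block of a Hamiltonian matrix. Each of their Newton steps solves five systems with one bordered Hermitian matrix, and the convergence is quadratic. We ask for the best order $\rho_k$ obtainable from $k$ such solves per factorization, when the shifts, borders, and right-hand sides may be chosen freely and everything computed may be remembered. In the black-box model of section 2 we prove that

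$$\sqrt2\,k\le\rho_k\le\sqrt2\,k+1\qquad(k\ge2). \tag{1.3}$$

This concerns deterministic methods in exact arithmetic, started near a nondegenerate peak, with error bounds independent of $n$, $m$, and $p$.

The factor $\sqrt2$ comes from the Jordan block. Let $\alpha$ measure the error in the eigenvector, and let $\nu$ measure the area spanned by the errors in the eigenvector and the generalized eigenvector. Then $\gamma^*$ is uncertain by about $\alpha^2$, and $(\gamma^*,\omega^*)$ by at least $\nu$. We show that one solve multiplies $\alpha$ at best by the distance from the shift to $(\gamma^*,\omega^*)$, and multiplies $\nu$ at best by the distance in $\gamma$ alone. The logarithms of $\alpha$ and $\nu$ are therefore controlled by the matrix $\left[\begin{smallmatrix}1&k\\2k&1\end{smallmatrix}\right]$, whose dominant eigenvalue is $1+\sqrt2\,k$.

Several convergence rates are known for particular algorithms. The level set method [3, 6] is quadratic and can be accelerated by interpolation [9], but every step requires a Hamiltonian eigenvalue computation. Direct optimization [2] and subspace projection [1] converge quadratically or superlinearly, using evaluations of $G$ and its derivatives. For the related Crawford number, Kressner, Lu, and Vandereycken [10] obtain order $1+\sqrt2$ with one exact eigenvector per step. Closest to our setting, apart from [7, 8], is the two-dimensional Rayleigh quotient iteration of Lu, Su, and Bai [12, 13], which is quadratic with two bordered solves per step. Using one factorization $k$ times in Newton's method is classical and gives order $k+1$ [4, 15].

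Limits on the order of scalar iterations go back to [5, 11]. They concern function values, whereas a solve returns a whole vector. We borrow from Nemirovsky [14] the idea of altering a matrix in directions that a method has not yet examined. We know of no earlier published limit on the order of methods for (1.2) that are based on bordered solves.

Section 2 states the assumptions and the model. In section 3 we construct a method of order $\sqrt2\,k$, and in section 4 we prove the lower bound on the error. Section 5 gives examples.

## 2. Reformulation of the problem.

We use a form of the Hermitian matrix in [8] that is linear in the data. Put $S=\left[\begin{smallmatrix}A&B\\C&D\end{smallmatrix}\right]$ and $\mu=(\gamma,\omega)$, and let

$$L(\mu)=\begin{bmatrix}0&0&A-i\omega I&B\\0&-\gamma I&C&D\\A^H+i\omega I&C^H&0&0\\B^H&D^H&0&-\gamma I\end{bmatrix}=L(0,0)+\omega K-\gamma E,$$

where $\|K\|=\|E\|=1$. This matrix acts on vectors $z=(\xi,y,x,u)$, and we call $(\xi,y)$ the *upper half* of $z$. For $\gamma>0$ it is singular exactly when $\gamma$ is a singular value of $G(i\omega)$. The linear systems to be counted are

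$$T(\mu)\begin{bmatrix}d\\\phi\end{bmatrix}=\begin{bmatrix}b\\\beta\end{bmatrix},\qquad T(\mu)=\begin{bmatrix}L(\mu)&v\\v^H&0\end{bmatrix}. \tag{2.1}$$

Eliminating $y$, taking $\gamma\xi$ as an unknown, and multiplying the last two block rows by $\gamma$ turns $L(\mu)$ into the matrix $\mathcal H(\gamma,\omega)$ of [8]. Hence each solve in [8] is one instance of (2.1).

**ASSUMPTION 2.1.** *The supremum in* (1.2) *is attained at $\omega^*$. With $\mu^*=(\gamma^*,\omega^*)$, the kernel of $L_*=L(\mu^*)$ is spanned by a unit vector $z^*$, and*

$$z^{*H}Ez^*\ge 1/M,\qquad z^{*H}Kz^*=0,\qquad z^{*H}KL_*^\dagger Kz^*\ge 1/M. \tag{2.2}$$

*Moreover, $\|S\|$, $|\mu^*|$, and the norm of the pseudoinverse $L_*^\dagger$ are at most $M$.*

We write $\mathcal P(M)$ for the stable systems, of all dimensions, that satisfy this assumption. To interpret it, let $(z(\mu),f(\mu))$ solve (2.1) with $(b,\beta)=(0,1)$, so that $f$ is the implicit determinant. For $v=z^*$, differentiation at $\mu^*$ gives

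$$f_\gamma=z^{*H}Ez^*,\qquad f_\omega=-z^{*H}Kz^*,\qquad f_{\omega\omega}=2z^{*H}KL_*^\dagger Kz^*. \tag{2.3}$$

Thus (2.2) is a quantitative form of the conditions $f_\gamma>0$, $f_\omega=0$, $f_{\omega\omega}>0$ in [8, Lemma 3.1].

A pair $(\tilde z,\tilde\omega)$ with $\|\tilde z\|=1$ has *accuracy* $\varepsilon$ if $|\tilde\omega-\omega^*|\le\varepsilon$ and, for a suitable phase of $z^*$, $\|\tilde z-z^*\|\le\varepsilon$. Since $L_*z^*=0$ and $z^{*H}Kz^*=0$, for small $\varepsilon$ such a pair satisfies

$$\frac{\tilde z^HL(0,\tilde\omega)\tilde z}{\tilde z^HE\tilde z}=\gamma^*+O(\varepsilon^2). \tag{2.4}$$

**DEFINITION 2.2.** *A method is a deterministic procedure that is given $M$, the dimensions, a number $\varepsilon\in(0,1]$, and a pair of accuracy $\varepsilon$. It learns about the system only through the following requests.*

(a) *A factorization names a shift $\mu\in(0,\infty)\times\mathbb R$ and returns nothing.*

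(b) *A solve returns the solution of* (2.1) *for any shift named so far and any $v,b,\beta$. If the matrix is singular, any solution or any nonzero null vector may be returned.*

(c) *An auxiliary request returns the product of one vector with $S$, $S^H$, $(sI-A)^{-1}$, or $(sI-A)^{-H}$, for any $s$ with $\operatorname{Re}s\ge0$.*

*All other computation is exact and free. A step consists of a factorization and the requests made before the next one.*

Let $\mathrm{err}_J$ be the worst error in the estimate of $\gamma^*$ after $J$ steps, taken over $\mathcal P(M)$, all starting pairs of accuracy $\varepsilon$, and all permitted answers. A method has *order* $\rho$ if, for some $\varepsilon$ and some $c>0$, we have $\mathrm{err}_J\le\exp(-c\rho^J)$ for all large $J$. For fixed $M$, we define $\rho_k$ as the supremum of the orders of methods that make $k$ solves and a bounded number of auxiliary requests per step. Uniformity in the dimensions is essential, since $n+p$ products reveal $S$ completely.

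## 3. A method of order $\sqrt2\,k$.

The method works in cycles of two steps. The first step improves the null vector and its derivative with respect to $\omega$ together, which gives a very accurate shift. The second uses that shift to improve the null vector alone.

In this section $k\ge2$, the system lies in $\mathcal P(M)$, and $(\tilde z,\tilde\omega)$ has accuracy $\varepsilon$. Implied constants depend only on $M$ and $k$, and $\varepsilon$ is sufficiently small in terms of $M$ and $k$.

### 3.1. Trial functions.

Put $\omega_1=\tilde\omega-2\varepsilon$ and $t=\omega-\omega_1$. The offset ensures that $t^*=\omega^*-\omega_1$ lies in $[\varepsilon,3\varepsilon]$. A *trial function* $w(\omega)$ is a vector polynomial in $t$ of degree at most $k$, with coefficients $O(1)$ and $w(\omega^*)=z^*+O(\varepsilon)$. Its Rayleigh quotient and residual are

$$\Gamma(\omega)=\frac{w^HL(0,\omega)w}{w^HEw},\qquad R(\omega)=L(\gamma^*,\omega)w(\omega).$$

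The residual is used only in the analysis.

**LEMMA 3.1.** *Suppose that $R(\omega^*)=O(\epsilon_0)$ and $R'(\omega^*)=O(\epsilon_1)$, where $\epsilon_0\le\epsilon_1\le\varepsilon$. Then $\Gamma$ has exactly one critical point $\hat\omega$ within $2\varepsilon$ of $\tilde\omega$. With $\hat\gamma=\Gamma(\hat\omega)$,*

$$\hat\omega-\omega^*=O(\epsilon_0\epsilon_1),\qquad\hat\gamma-\gamma^*=O(\epsilon_0^2),\qquad\operatorname{dist}(w(\hat\omega),\mathbb Cz^*)=O(\epsilon_0).$$

*Proof.* At $\omega^*$ write $w=cz^*+e$, where $e=L_*^\dagger R=O(\epsilon_0)$ and $c=1+O(\varepsilon)$. We have $\Gamma-\gamma^*=\varphi/(w^HEw)$ with $\varphi=w^HR$, and the denominator is bounded away from zero near $\omega^*$. Using $L_*w'=R'-Kw$ and $z^{*H}Kz^*=0$, we find at $\omega^*$ that

$$\begin{aligned}
\varphi&=e^HR=O(\epsilon_0^2),\\
\varphi'&=2\operatorname{Re}(e^HL_*w')+w^HKw=2\operatorname{Re}(e^HR')-e^HKe=O(\epsilon_0\epsilon_1),\\
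\varphi''&=2\operatorname{Re}(w'^HKw)+O(\epsilon_1)=-2|c|^2z^{*H}KL_*^\dagger Kz^*+O(\epsilon_1).
\end{aligned}$$

Since $\Gamma'''=O(1)$, it follows from (2.2) that $\Gamma''$ is negative and bounded away from zero on a fixed neighborhood of $\omega^*$. Also $\Gamma'(\omega^*)=O(\epsilon_0\epsilon_1)$. The assertions follow from Taylor's theorem. ∎

We write $\hat\mu=(\hat\gamma,\hat\omega)$ and $\hat t=\hat\omega-\omega_1$. These always refer to the current trial function.

We say that $w$ has *level* $j\ge2$ if $h=R/t^j$ satisfies $h(\omega^*)=O(1)$ and $h'(\omega^*)=O(1)$. Lemma 3.1 then applies with $\epsilon_0=\varepsilon^j$ and $\epsilon_1=\varepsilon^{j-1}$. On the interval $|\omega-\omega^*|\le\varepsilon/2$ we have $R=O(\varepsilon^2)$, $R'=O(\varepsilon)$, and $R''=O(1)$. Therefore

$$\hat\omega-\omega^*=O(\varepsilon^{2j-1}),\qquad\hat\gamma-\gamma^*=O(\varepsilon^{2j}),\qquad h''=O(\varepsilon^{-j})\ \text{on that interval}. \tag{3.1}$$

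Step $l=1,2$ will use a shift $\mu_l=\mu^*+O(\varepsilon)$ and a border $v=Ez^*+O(\varepsilon)$. Then $z^{*H}v$ is bounded away from zero. A solution of (2.1) at $\mu^*$ has $\phi=z^{*H}b/z^{*H}v$ and $d\in L_*^\dagger(b-\phi v)+\mathbb Cz^*$, and the last equation fixes the multiple of $z^*$. Thus $T(\mu^*)^{-1}$, and hence $T(\mu_l)^{-1}$, is $O(1)$.

Let $d=\operatorname{sol}(b)$ denote the result of a solve with $\beta=0$, and let $\equiv$ denote equality up to a multiple of $v$. Then $\operatorname{sol}(v)=0$ and

$$L(\gamma^*,\omega)d\equiv b+(\omega-\omega_l)Kd-(\gamma^*-\gamma_l)Ed. \tag{3.2}$$

Multiples of $v$ may be ignored in the estimates below. Indeed, $a\equiv a_0$ implies $a=O(\|a_0\|+|z^{*H}a|)$, while at $\omega^*$

$$z^{*H}h=0,\qquad z^{*H}h'=t^{-j}z^{*H}Kw=z^{*H}KL_*^\dagger h.$$

So if $h(\omega^*)\equiv O(\theta)$ and $h'(\omega^*)\equiv O(1)$ with $\theta\le1$, then $h(\omega^*)=O(\theta)$ and $h'(\omega^*)=O(1)$.

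### 3.2. The first step.

Let $\gamma_1$ be the quotient in (2.4), and factorize at $\mu_1=(\gamma_1,\omega_1)$ with $v=E\tilde z$. The first two solves are, in essence, those used for $f$ and $f_\omega$ in [8]:

$$d_0=\operatorname{sol}(L(\mu_1)\tilde z),\qquad d_1=\operatorname{sol}(K(\tilde z-d_0)),\qquad w=\tilde z-d_0-td_1.$$

Then, for $j=2,\dots,k-1$, set

$$b(\mu)=(1-t\,\partial_\omega)\big[t^{-j}L(\mu)w(\omega)\big],\qquad d_j=\operatorname{sol}(b(\hat\mu)),\qquad w\leftarrow w-t^jd_j. \tag{3.3}$$

**LEMMA 3.2.** *After $j$ solves, $2\le j\le k$, the polynomial $w$ is a trial function of level $j$.*

*Proof.* Put $\eta=\gamma^*-\gamma_1=O(\varepsilon^2)$. We have $d_0=O(\varepsilon)$ and $d_1=O(1)$. After two solves, (3.2) and $E\tilde z\equiv0$ give

$$R/t^2\equiv-Kd_1+\eta E\,(d_0/t^2+d_1/t).$$

The right-hand side and its derivative are $O(1)$ at $\omega^*$, which proves the case $j=2$.

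Suppose that $w$ has level $j$. On the interval in (3.1) we have $b_\gamma=O(\varepsilon^{-j})$ and $b_\omega(\gamma^*,\omega)=-th''=O(\varepsilon^{1-j})$. Hence (3.1) gives

$$b(\hat\mu)=b(\mu^*)+O(\varepsilon^j)=h(\omega^*)-t^*h'(\omega^*)+O(\varepsilon^2).$$

In particular $d_j=O(1)$, so the update is again a trial function. By (3.2), its residual $R^+$ satisfies

$$\frac{R^+}{t^{j+1}}\equiv\frac{h(\omega)-b(\hat\mu)+\eta Ed_j}{t}-Kd_j.$$

At $\omega^*$ the numerator has the same value and derivative as $t\,h'(\omega^*)+a$, where $a=O(\varepsilon^2)$ is a constant vector. The right-hand side therefore has value $h'(\omega^*)+a/t^*-Kd_j$ and derivative $-a/t^{*2}$. Both are $O(1)$. ∎

### 3.3. The second step.

Factorize at $\mu_2=\hat\mu$ with $v=Ew(\hat\omega)$. Keeping this matrix and the variable $t$ fixed, repeat the following $k$ times:

$$b=L(\hat\mu)w(\hat\omega),\qquad d=\operatorname{sol}(b),\qquad w\leftarrow w-(t/\hat t\,)^kd. \tag{3.4}$$

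Finally return $\hat\gamma$ and the pair $(w(\hat\omega)/\|w(\hat\omega)\|,\hat\omega)$.

**THEOREM 3.3.** *Let Assumption* 2.1 *hold, let $k\ge2$, and let $\varepsilon$ be sufficiently small in terms of $M$ and $k$. The two steps, each with $k$ solves, turn a pair of accuracy $\varepsilon$ into a pair of accuracy $O(\varepsilon^{2k^2})$, and $\hat\gamma-\gamma^*=O(\varepsilon^{4k^2})$. Repeating them gives a method of order $\sqrt2\,k$.*

*Proof.* Put $\theta=\varepsilon^{2k-1}$ and $h=R/t^k$. By (3.1), $\mu_2-\mu^*=O(\theta)$. We claim that after $j$ solves of the second step, $w$ is a trial function with

$$h(\omega^*)=O(\theta^j),\qquad h'(\omega^*)=O(1). \tag{3.5}$$

For $j=0$ this is Lemma 3.2. Assume (3.5). If $j\ge1$, then Lemma 3.1 applies with $\epsilon_0=\varepsilon^k\theta^j$ and $\epsilon_1=\varepsilon^k$. Together with (3.1) for $j=0$, this shows that $\hat\omega-\omega^*=O(\theta^{j+1})$ in every case. The bound on $h''$ in (3.1) shows that $h'=O(1)$ between $\omega^*$ and $\hat\omega$.

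Now

$$b=\hat t^{\,k}h(\hat\omega)+(\gamma^*-\hat\gamma)Ew(\hat\omega).$$

The last term is a multiple of $v$ when $j=0$, and is $O(\varepsilon^{2k}\theta^{2j})$ when $j\ge1$. Consequently

$$\hat t^{-k}b\equiv h(\omega^*)+O(\theta^{j+1}),\qquad\hat t^{-k}d=O(\theta^j).$$

The update is thus a trial function, and (3.2) gives

$$h^+(\omega)\equiv h(\omega)-\hat t^{-k}\big[b+(\omega-\omega_2)Kd-(\gamma^*-\gamma_2)Ed\big].$$

At $\omega^*$ the right-hand side is $O(\theta^{j+1})$ and its derivative is $O(1)$. This proves the claim.

After $k$ solves, Lemma 3.1 applies with $\epsilon_0=\varepsilon^k\theta^k=\varepsilon^{2k^2}$, which gives the stated estimates. The next cycle starts with $c\,\varepsilon^{2k^2}$ in place of $\varepsilon$, where $c=c(M,k)$. Each cycle needs only $O(k)$ products with $S$ and $S^H$, and the order per step is $(2k^2)^{1/2}$. ∎

## 4. The lower bound.

We now answer the requests of an arbitrary method while gradually changing the system, in such a way that earlier answers remain correct. In this section the constants in $O(\cdot)$, $\lesssim$, and $\asymp$ are absolute. They do not depend on the small absolute constant $\tau>0$, which is fixed last.

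### 4.1. A family of systems.

Let $m=p=n$, and let $S_0$ be given by

$$A=-I,\qquad B=C=e_1e_1^T,\qquad D=\tfrac12(I-e_1e_1^T).$$

Its transfer matrix is $G_0(s)=\operatorname{diag}(1/(s+1),\frac12,\dots,\frac12)$. The peak is $(1,0)$, with null vector $z_0=\frac12(e_1,e_1,e_1,e_1)$. The matrix $L_*$ splits into $4\times4$ blocks, from which

$$\|L_*^\dagger\|=2,\qquad z_0^HEz_0=\tfrac12,\qquad z_0^HKL_*^\dagger Kz_0=\tfrac14.$$

For $\|S-S_0\|\le2\tau$, define $T(\mu)$, $z(\mu)$, and $f(\mu)$ using the fixed border $z_0$. On a small fixed disk $\Omega$ about $(1,0)$, the matrix $T(\mu)^{-1}$ and its derivatives up to order three are $O(1)$. By (2.3), the Jacobian of $(f,f_\omega)$ is uniformly close to a fixed triangular matrix with diagonal entries $\frac12$. Hence $(f,f_\omega)$ is bi-Lipschitz on $\Omega$.

For small $\tau$ the system is stable and $\|G-G_0\|_\infty=O(\tau)$. Its global peak therefore lies in the interior of $\Omega$ and belongs to a simple singular value. Differentiating $f(\sigma_{\max}(G(i\omega)),\omega)=0$ shows that $\mu^*$ is the unique zero of $(f,f_\omega)$ in $\Omega$. It follows that $\mu^*$, $z^*$, and $L_*^\dagger$ differ by $O(\tau)$ from their values at $S_0$, so the system lies in $\mathcal P(5)$.

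A *configuration* consists of such an $S$, a subspace $X\subset\mathbb C^n$ containing $e_1$, and a subspace $V\subset X^2$, such that

$$S-S_0=\Pi(S-S_0)\Pi,$$

where $\Pi$ is the orthogonal projector onto $X^2=X\times X$. The space $X^4$ is then invariant under $L(\mu)$, and $z(\mu)\in X^4$.

Let $r(\mu)$ be the orthogonal projection of the upper half of $z(\mu)$ onto $V^\perp$. With $r=r(\mu^*)$ and $r'=r_\omega(\mu^*)$, define

$$\alpha=\|r\|,\qquad\nu=\alpha^2+\|r\wedge r'\|,\qquad\zeta=\alpha^2+\|rr'^H+r'r^H\|. \tag{4.1}$$

Here $\|r\wedge r'\|=(\|r\|^2\|r'\|^2-|r^Hr'|^2)^{1/2}$ is the area spanned by $r$ and $r'$. All our configurations will have $\alpha>0$. Applying $rr'^H+r'r^H$ to $r/\alpha$ and taking the component orthogonal to $r$ shows that $\nu\le\zeta$. Also $\zeta\lesssim\alpha\lesssim1$.

### 4.2. Moving the peak.

Let $Y$ have orthonormal columns in $X^2\cap V^\perp$, and let $U$ have the same number of orthonormal columns in $X^\perp$. A *modification of size* $\sigma\le\tau$ replaces $S$ by

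$$S^+=S+\sigma Y\,[\,U^H\ \ U^H\,] \tag{4.2}$$

and adds the columns of $U$ to $X$. We use it only when $\|S^+-S_0\|\le2\tau$, and we write $\mu^+=(\gamma^+,\omega^+)$ for the new peak. In the formulas below, $X$ and $\Pi$ refer to the configuration before the modification.

Suppose that $L^+(\mu)(\xi,y,x,u)\in X^4$, and put $q=Y^H(\xi,y)$ and $\chi(\gamma)=2\gamma^2-\frac12$. Multiplying the four block rows by $U^H$ gives

$$U^Hx=0,\quad U^Hu=2\gamma\,U^Hy,\quad(1-i\omega)U^H\xi=\sigma q,\quad\chi(\gamma)U^Hy=\sigma q. \tag{4.3}$$

Thus the upper half contains two new copies of $q$, one scaled by a function of $\omega$ and the other by a function of $\gamma$.

**LEMMA 4.1.** *A modification of size $\sigma$ has the following properties.*

(a) *$|\mu^+-\mu^*|\lesssim\sigma^2\zeta$, $\ |\gamma^+-\gamma^*|\lesssim\sigma^2\alpha^2$, and $\|z^+(\mu^+)-z(\mu^*)\|\lesssim\sigma\alpha$.*

(b) *The numbers $\alpha,\nu,\zeta$ change by factors $1+O(\sigma)$. This remains true if their new values are computed from $\Pi r^+$ in place of $r^+$.*

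(c) *There is a single column $Y$ for which $|\mu^+-\mu^*|\gtrsim\sigma^2\zeta$, and one for which $|\gamma^+-\gamma^*|\gtrsim\sigma^2\alpha^2$.*

*Proof.* Let $\mu\in\Omega$, and let $\hat Y$ be $Y$ extended by zero rows to the order of $T$. Eliminating the new coordinates by (4.3) leaves, on $X^4\times\mathbb C$, the matrix $T+\kappa\hat Y\hat Y^H$, where $\kappa=2\gamma\sigma^2/\chi(\gamma)\asymp\sigma^2$. Put

$$W=\kappa\,(I+\kappa\hat Y^HT^{-1}\hat Y)^{-1}.$$

Since $\hat Y^H(z,f)=Y^Hr$, the Woodbury formula shows that $(z,f)$ changes on $X^4\times\mathbb C$ by $-T^{-1}\hat YWY^Hr$. As $T$ is Hermitian, this and (4.3) give, throughout $\Omega$,

$$f^+=f-\psi,\qquad\psi=r^HYWY^Hr,\qquad z^+=z+Fr. \tag{4.4}$$

Here $W$ and $W_\omega$ are $O(\sigma^2)$, and $F$ and $F_\omega$ are $O(\sigma)$.

At $\mu^*$ we have $\psi=O(\sigma^2\alpha^2)$ and

$$\psi_\omega=\operatorname{tr}\big(YWY^H(rr'^H+r'r^H)\big)+r^HYW_\omega Y^Hr=O(\sigma^2\zeta),$$

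because the matrix inside the trace has rank at most two. The bi-Lipschitz property, followed by Taylor expansion of $f^+$ about $\mu^+$, yields

$$|\mu^+-\mu^*|\asymp|\psi|+|\psi_\omega|,\qquad f^+_\gamma(\mu^+)(\gamma^+-\gamma^*)=\psi+O(\sigma^4\alpha^2). \tag{4.5}$$

Together with (4.4), this proves (a).

By (4.4) and (a), there is a matrix $Z=I+O(\sigma)$ such that

$$r^+(\mu^+)=Z(r+\Delta r')+O(\sigma\alpha^2),\qquad r^+_\omega(\mu^+)=Zr'+O(\sigma\alpha),$$

where $\Delta=\omega^+-\omega^*=O(\sigma^2\zeta)$. The same holds for $\Pi r^+$, with another such $Z$. The term $\Delta r'$ changes $\alpha$ by $O(\sigma^2\alpha)$, leaves the area unchanged, and changes $rr'^H+r'r^H$ by $O(\sigma^2\zeta)$. The matrix $Z$ changes each norm in (4.1) by a factor $1+O(\sigma)$. The remainders contribute $O(\sigma\alpha^2)$. This proves (b).

If $Y$ is a single column, then $W\asymp\sigma^2$ and $W_\omega/W=O(1)$. Hence

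$$|\psi|+|\psi_\omega|\gtrsim\sigma^2\big(|Y^Hr|^2+|Y^H(rr'^H+r'r^H)Y|\big).$$

The bracket is at least $\zeta/2$ either for $Y=r/\alpha$ or for a dominant eigenvector of $rr'^H+r'r^H$. For $Y=r/\alpha$ we also have $\psi\asymp\sigma^2\alpha^2$. Now (c) follows from (4.5). ∎

### 4.3. Answering a request.

With each answered request we associate one *recorded vector*:

- for a solve, the upper half of the returned vector $d$;
- for a product $S^Hb$, the vector $b$;
- for $\xi=(sI-A)^{-H}b$, the vector $(\xi,0)$;
- in the remaining cases, zero.

We keep all recorded vectors in $V$, and all blocks of the vectors in past requests and answers in $X$. Since $S^+-S$ vanishes on $X^2$ and $(S^+-S)^H$ vanishes on $V$, a modification preserves every past answer.

A solve or an auxiliary request is treated in three stages.

1. Add the blocks of the submitted vectors to $X$. Apply (4.2), with $Y$ a basis of the whole of $X^2\cap V^\perp$.
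2. Answer the request for $S^+$, and add the recorded vector to $V$.
3. Let $X'$ be spanned by the space $X$ used in stage 1, without the columns of $U$, together with the blocks of the answer, of $z^+(\mu^+)$, and of $z^+_\omega(\mu^+)$. Replace $X$ by $X'$, and replace $S^+$ by $S_0+\Pi'(S^+-S_0)\Pi'$, where $\Pi'$ projects onto $X'^2$.

Stage 3 serves only to keep the dimension small. It does not increase the distance from $S_0$. As $S_0$ commutes with $\Pi'$, it preserves every equation $L^+(\mu)d=b$ with $d,b\in X'^4$, and likewise the equations defining auxiliary answers. It therefore preserves all answers, and also the equations $Lz=0$ and $Lz_\omega=-Kz$ at $\mu^+$. Hence the peak, the vectors $z$ and $z_\omega$ there, and the numbers (4.1) are unchanged by stage 3. In total, $\dim X$ grows by at most 20.

**LEMMA 4.2.** *Let $\alpha^+,\nu^+,\zeta^+$ be the values after the three stages. Then $\alpha^+\le(1+O(\sigma))\alpha$ and $\zeta^+\le(1+O(\sigma))\zeta$. For a solve at the shift $\mu_0=(\gamma_0,\omega_0)$,*

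$$\alpha^+\gtrsim\sigma\alpha\min\{1,|\mu^+-\mu_0|\},\qquad\nu^+\gtrsim\sigma^2\nu\min\{1,|\gamma^+-\gamma_0|\}. \tag{4.6}$$

*For an auxiliary request, $\alpha^+\gtrsim\sigma\alpha$ and $\nu^+\gtrsim\sigma^2\nu$.*

*Proof.* Enlarging $V$ cannot increase $\alpha$ or $\zeta$, so the upper bounds follow from Lemma 4.1(b).

Let $a(\omega)$ be the upper half of $z^+(\gamma^+,\omega)$ after stage 1, and put $q(\omega)=Y^Ha(\omega)$. All values below are taken at $\omega^+$. By Lemma 4.1(b),

$$\|q\|\asymp\alpha,\qquad\|q\|^2+\|q\wedge q'\|\asymp\nu. \tag{4.7}$$

A linear map $\Phi$ of norm $O(1)$ that vanishes on the enlarged space $V$ factors through the projector onto $V^\perp$. For such a map,

$$\alpha^+\gtrsim\|\Phi a\|,\qquad\nu^+\gtrsim\|\Phi a\wedge\Phi a'\|. \tag{4.8}$$

For an auxiliary request take $\Phi(\xi,y)=U^Hy$. By (4.3), $\Phi a(\omega)=\sigma q(\omega)/\chi(\gamma^+)$, and the assertion follows.

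For a solve, the returned vector satisfies $L^+(\mu_0)d\in X^4$, since $b,v\in X^4$. It therefore obeys (4.3) at $\mu_0$. Let $q_0$ be the image of its upper half under $Y^H$, and let $Q$ be the orthogonal projector onto $q_0^\perp$. The maps

$$\begin{aligned}
\Phi_0(\xi,y)&=QY^H(\xi,y),\\
\Phi_1(\xi,y)&=U^H\xi-\frac{\sigma}{1-i\omega_0}Y^H(\xi,y),\\
\Phi_2(\xi,y)&=\frac{\chi(\gamma_0)U^Hy-\sigma Y^H(\xi,y)}{1+\gamma_0^2}
\end{aligned}$$

have norm $O(1)$ and vanish on the enlarged $V$. By (4.3) they send $a(\omega)$ to $Qq(\omega)$, $\delta(\omega)q(\omega)$, and $\eta q(\omega)$, respectively, where

$$\delta(\omega)=\frac{\sigma}{1-i\omega}-\frac{\sigma}{1-i\omega_0},\qquad\eta=\frac{2\sigma(\gamma_0^2-(\gamma^+)^2)}{\chi(\gamma^+)(1+\gamma_0^2)}.$$

Since $\mu^+$ is near $(1,0)$ and $\gamma_0>0$,

$$|\delta|\asymp\sigma\min\{1,|\omega^+-\omega_0|\},\qquad|\delta'|\asymp\sigma,\qquad|\eta|\asymp\sigma\min\{1,|\gamma^+-\gamma_0|\}.$$

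Taking $\Phi=(\Phi_1,\Phi_2)$ in (4.8) proves the bound for $\alpha^+$.

For $\nu^+$ we treat the two terms in (4.7) separately. The matrix $\left[\begin{smallmatrix}Q\\\eta I\end{smallmatrix}\right]$ does not depend on $\omega$. Its singular values are at least $|\eta|$, and all but at most one are at least 1. Taking $\Phi=(\Phi_0,\Phi_2)$ therefore gives

$$\nu^+\gtrsim|\eta|\,\|q\wedge q'\|.$$

Next compose $\Phi_1$ and $\Phi_2$ with the fixed functional $q^H/\|q\|$. With $c=q^Hq'/\|q\|$, the images of $a$ and $a'$ in $\mathbb C^2$ are

$$(\delta\|q\|,\ \eta\|q\|)\qquad\text{and}\qquad(\delta'\|q\|+\delta c,\ \eta c).$$

Their determinant is $-\eta\delta'\|q\|^2$, so $\nu^+\gtrsim\sigma|\eta|\,\|q\|^2$. The two estimates and (4.7) complete the proof. ∎

### 4.4. The error after $J$ steps.

Given integers $k_1,\dots,k_J\ge0$, define

$$\begin{bmatrix}a_j\\\ell_j\end{bmatrix}=\begin{bmatrix}1&k_j\\2k_j&1\end{bmatrix}\begin{bmatrix}a_{j-1}\\\ell_{j-1}\end{bmatrix},\qquad a_0=\ell_0=1. \tag{4.9}$$

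Step $j$ multiplies $\sqrt2\,a+\ell$ by $1+\sqrt2\,k_j$. Consequently

$$a_J\le2\prod_{j=1}^J(1+\sqrt2\,k_j). \tag{4.10}$$

**THEOREM 4.3.** *There is an absolute constant $c>0$ with the following property. Let $0<\varepsilon\le1$. Suppose that a method in the sense of Definition* 2.2 *takes $J\ge1$ steps, with $k_j$ solves in step $j$ and at most $N$ requests of all kinds. Then there are a system in $\mathcal P(5)$ with $n=m=p=60N$, a starting pair of accuracy $\varepsilon$, and permitted answers, for which its estimate $\hat\gamma$ satisfies*

$$\big|\hat\gamma-\|G\|_\infty\big|\ge\big(e^{-cN^3}\varepsilon\big)^{2a_J}.$$

*Proof.* Give the method the pair $(z_0,0)$, and start from

$$S=S_0,\qquad X=\operatorname{span}\{e_1,e_2\},\qquad V=\operatorname{span}\{(\tfrac12e_1+\varepsilon e_2,\ \tfrac12e_1)\}.$$

At the peak, $\xi=y=\frac12e_1$. The derivatives $\xi_\omega,y_\omega$ are multiples of $e_1$, and the third block row of $Lz_\omega=-Kz$ gives $y_\omega-\xi_\omega=-\frac i2e_1$. Hence

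$$\alpha=\frac{\varepsilon}{\sqrt{1+2\varepsilon^2}},\qquad\|r\wedge r'\|=\frac{\varepsilon}{4\sqrt{1/2+\varepsilon^2}},$$

so initially $\alpha\asymp\nu\asymp\varepsilon$.

We use the sizes $\tau,\tau^2,\tau^3,\dots$ in turn. Each solve or auxiliary request uses one size and is treated as in section 4.3. A factorization at $\mu_j=(\gamma_j,\omega_j)$ uses two consecutive sizes, $\sigma$ and $\sigma'=\tau\sigma$. By Lemma 4.1(c) and the triangle inequality, either doing nothing or making a one-column modification of size $\sigma$ ensures that

$$|\mu^*-\mu_j|\gtrsim\sigma^2\zeta. \tag{4.11}$$

In the same way, using $\sigma'$, we then ensure that

$$|\gamma^*-\gamma_j|\gtrsim\sigma'^2\alpha^2. \tag{4.12}$$

One further size is reserved for the end. Thus every size used is at least $\sigma_{\min}=\tau^{2N+1}$.

We check that this construction is legitimate. At all times $\|S-S_0\|\le\sqrt2\sum_{l\ge1}\tau^l\le2\tau$. In stage 1 we have $\dim X\le20N$, and $U$ needs at most $2\dim X$ columns. So $n=60N$ suffices, and it also leaves room for the one-column modifications. By Lemmas 4.1 and 4.2, for small $\tau$ neither $\alpha$ nor $\zeta$ ever exceeds twice any of its earlier values. Lemma 4.1(a) then shows that $z(\mu^*)$ and $\omega^*$ move by $O(\tau\varepsilon)$ in total. Hence $(z_0,0)$ has accuracy $\varepsilon$ for every system constructed.

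By the same lemma, all modifications after the one giving (4.11) move $\mu^*$ by $O(\tau^2\sigma^2\zeta)$ in total. All those after the one giving (4.12) move $\gamma^*$ by $O(\tau^2\sigma'^2\alpha^2)$. For small $\tau$, both separations therefore persist to the end, with their right-hand sides halved.

Let $\alpha_{j-1},\nu_{j-1}$ be the values just before the $j$th factorization, and let $\alpha_J,\nu_J$ be the final values. Since $\nu\le\zeta$, throughout step $j$ every available shift $\mu_l$, $l\le j$, satisfies

$$|\mu^*-\mu_l|\gtrsim\sigma_{\min}^2\nu_{j-1},\qquad|\gamma^*-\gamma_l|\gtrsim\sigma_{\min}^2\alpha_{j-1}^2.$$

Insert these bounds into (4.6). Constants and powers of $\sigma_{\min}$ cost a factor $e^{-O(N)}$ per request. Thus, with $\theta=e^{-c_1N^2}$ for an absolute constant $c_1>0$,

$$\alpha_0,\nu_0\ge\theta\varepsilon,\qquad\alpha_j\ge\theta\,\alpha_{j-1}\nu_{j-1}^{k_j},\qquad\nu_j\ge\theta\,\nu_{j-1}\alpha_{j-1}^{2k_j}.$$

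Induction using (4.9) gives $\alpha_j\ge(\theta^{j+1}\varepsilon)^{a_j}$ and $\nu_j\ge(\theta^{j+1}\varepsilon)^{\ell_j}$.

When the method has announced $\hat\gamma$, apply Lemma 4.1(c) once more. We obtain two systems consistent with all the answers, whose $H_\infty$-norms differ by at least a constant times $\sigma_{\min}^2\alpha_J^2$. For one of them the error is at least half this difference. Since $J\le N$, the theorem follows. ∎

**COROLLARY 4.4.** *For $M\ge5$ and $k\ge2$ we have $\sqrt2\,k\le\rho_k\le\sqrt2\,k+1$.*

*Proof.* The first inequality is Theorem 3.3. For the second, we have $N=O(J)$, so Theorem 4.3 and (4.10) bound $\log(1/\mathrm{err}_J)$ by a constant times $J^3(1+\sqrt2\,k)^J$. ∎

## 5. Examples.

We illustrate the bounds in three situations. The figures are consequences of the theorems and are not experimental results.

**EXAMPLE 5.1.** *One or two factorizations.* By (2.4), a pair of accuracy $\varepsilon'$ determines $\gamma^*$ to within $O(\varepsilon'^2)$ after two products. Theorem 4.3 therefore shows that, with a bounded number of requests, $J$ steps cannot guarantee a pair of accuracy $o(\varepsilon^{a_J})$ as $\varepsilon\to0$. For $k$ solves per step,

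$$a_1=k+1,\qquad a_2=2k^2+2k+1.$$

So a single step that turns accuracy $\varepsilon$ into accuracy $O(\varepsilon^\rho)$ has $\rho\le k+1$, the classical order for a reused Jacobian. Applying such a guarantee twice gives an exponent of at most $(k+1)^2$. For $k\ge3$ this is less than the exponent $2k^2$ of Theorem 3.3, whose first step passes a whole trial function to the second. Table 1 compares these values.

TABLE 1. *Exponents of the accuracy after two steps, and the bounds on the order per step (rounded).*

| $k$ | $(k+1)^2$ | attained, $2k^2$ | limit, $a_2$ | $\sqrt2\,k$ | $\sqrt2\,k+1$ |
|---|---|---|---|---|---|
| 3 | 16 | 18 | 25 | 4.24 | 5.24 |
| 5 | 36 | 50 | 61 | 7.07 | 8.07 |
| 10 | 121 | 200 | 221 | 14.14 | 15.14 |

**EXAMPLE 5.2.** *Five solves per step.* Two Newton steps of [8] use two factorizations and ten solves, and raise the error to the fourth power. With the same numbers of factorizations and solves, the method of section 3 raises the accuracy of a pair to the power 50. No method in our model can guarantee a power greater than 61.

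**EXAMPLE 5.3.** *Cheap factorizations.* If a new shift costs no more than a solve, it is natural to count solves alone. Since $1+\sqrt2\,k\le(1+\sqrt2)^k$, (4.10) gives $a_J\le2(1+\sqrt2)^{k_1+\dots+k_J}$. Provided the total number of requests is polynomial in the number of solves, the order per solve is at most $1+\sqrt2$, however the solves are distributed among the shifts.

## 6. Conclusions.

We have determined, to within an additive 1, the best local order for computing the $H_\infty$-norm from $k\ge2$ bordered solves per factorization. Quadratic convergence can be raised to order $\sqrt2\,k$, and no choice of shifts, borders, or right-hand sides can raise it beyond $\sqrt2\,k+1$.

The lower bound applies to deterministic methods that do not inspect the entries of the matrices or of their factors. Its examples have as many inputs and outputs as states, so it makes no claim for families in which $m$ or $p$ is bounded. The method of section 3 needs a valid bound on the accuracy of its starting pair, and we have not analyzed it in floating point arithmetic. The exact value of $\rho_k$ within the interval (1.3) remains open.

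## REFERENCES

[1] N. Aliyev, P. Benner, E. Mengi, P. Schwerdtner, and M. Voigt, *Large-scale computation of $\mathcal L_\infty$-norms by a greedy subspace method*, SIAM J. Matrix Anal. Appl., 38 (2017), pp. 1496–1516.

[2] P. Benner and T. Mitchell, *Faster and more accurate computation of the $\mathcal H_\infty$ norm via optimization*, SIAM J. Sci. Comput., 40 (2018), pp. A3609–A3635.

[3] S. Boyd and V. Balakrishnan, *A regularity result for the singular values of a transfer matrix and a quadratically convergent algorithm for computing its $L_\infty$-norm*, Systems Control Lett., 15 (1990), pp. 1–7.

[4] R. P. Brent, *Some efficient algorithms for solving systems of nonlinear equations*, SIAM J. Numer. Anal., 10 (1973), pp. 327–344.

[5] R. P. Brent, S. Winograd, and P. Wolfe, *Optimal iterative processes for root-finding*, Numer. Math., 20 (1973), pp. 327–341.

[6] N. A. Bruinsma and M. Steinbuch, *A fast algorithm to compute the $H_\infty$-norm of a transfer function matrix*, Systems Control Lett., 14 (1990), pp. 287–293.

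[7] M. A. Freitag and A. Spence, *A Newton-based method for the calculation of the distance to instability*, Linear Algebra Appl., 435 (2011), pp. 3189–3205.

[8] M. A. Freitag, A. Spence, and P. Van Dooren, *Calculating the $H_\infty$-norm using the implicit determinant method*, SIAM J. Matrix Anal. Appl., 35 (2014), pp. 619–635.

[9] Y. Genin, P. Van Dooren, and V. Vermaut, *Convergence of the calculation of $H_\infty$-norms and related questions*, in Proceedings of MTNS '98, 1998, pp. 429–432.

[10] D. Kressner, D. Lu, and B. Vandereycken, *Subspace acceleration for the Crawford number and related eigenvalue optimization problems*, SIAM J. Matrix Anal. Appl., 39 (2018), pp. 961–982.

[11] H. T. Kung and J. F. Traub, *Optimal order of one-point and multipoint iteration*, J. ACM, 21 (1974), pp. 643–651.

[12] T. Lu, Y. Su, and Z. Bai, *2D Eigenvalue Problem II: Rayleigh Quotient Iteration and Applications*, preprint, arXiv:2209.12040, 2022.

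[13] T. Lu, Y. Su, and Z. Bai, *2D Eigenvalue Problem III: Convergence Analysis of the 2D Rayleigh Quotient Iteration*, preprint, arXiv:2303.05357, 2023.

[14] A. S. Nemirovsky, *Information-based complexity of linear operator equations*, J. Complexity, 8 (1992), pp. 153–175.

[15] V. E. Shamanskii, *A modification of Newton's method*, Ukrainian Math. J., 19 (1967), pp. 118–122.
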